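# Regret Exponents of Moment-Matched Surrogates for a Scalar Linear-Gaussian Dual Control Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a discounted scalar linear-Gaussian dual control problem with quadratic cost and unconstrained input. Its surrogates, introduced by Wang, Li, and Hjalmarsson, replace the Gaussian innovation by another law with the same mean and variance. We ask whether a surrogate reproduces the growth of the optimal regret with the effective horizon $H=1/(1-\alpha)$, where $\alpha$ is the discount factor. No fixed non-Gaussian law does. Every innovation law has a regret exponent, defined through a weighted supremum over prior means, and this exponent equals $1/4$ for the Gaussian law and is strictly smaller for every other law. Countably supported laws can have exponents arbitrarily close to $1/4$, but every finitely supported law has regret of order $\log H$. If the law may depend on $H$ and has bounded fourth moment, then $o(H^{1/8})$ support points cannot give the Gaussian order of regret, while $O(H^{1/8}\log H)$ points can.

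## 1 Introduction

In dual control, the price of not knowing a parameter depends on how much the best input reveals about it. The simplest instance is the scalar regression
$$y_k=u_k\theta+e_k,\tag{1}$$
with a Gaussian prior on $\theta$, standard Gaussian noise $e_k$, and loss $(u_k-\theta)^2$. When $\theta$ is close to zero, the best input is almost uninformative. We call the minimal expected discounted loss the *regret*, and we study its growth with $H=1/(1-\alpha)$ as the discount factor $\alpha$ tends to one.

Bayesian control of a regression goes back to [Pre72, EK88, KN89]. Wang, Li, and Hjalmarsson [WLH26] recently gave a dynamic programming (DP) theory that allows unbounded inputs and quadratic costs. They keep the recursion for the posterior mean $m$ and variance $P$, but drive it by a countably supported innovation with zero mean and unit variance. They show that the weight $v=1+m^2+P$ is preserved in expectation, and deduce that the Bellman operator is a contraction. They leave open how this surrogate compares with the Gaussian model.

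The cost is quadratic, two moments are matched, and a long horizon involves many small updates. One might therefore expect the two regrets to have at least the same order of growth. We show that this fails for every non-Gaussian innovation.

The reason is that the regret is governed by the *reciprocal* of $m^2+P$, and hence by how often the posterior mean ends up near zero. The controller chooses how the prior variance is divided among successive updates. With Gaussian innovations, this choice has no effect on the law of the mean at a given final variance. With any other innovation it has an effect, and the controller can exploit that effect again at every scale.

The role of uninformative inputs in regret is well known; see, e.g., [BR12]. In closely related Gaussian models, Jia [Jia26] and Gradina [Gra26] obtain sharp results on a minimax regret of order $H^{1/2}$ over parameter windows of width $H^{-1/4}$, where $H$ is a finite horizon. The Gaussian order $H^{1/4}$ below is the product of these scales, and we regard it only as a benchmark. Wang, Ju, and Hjalmarsson [WJH26] characterize the functions preserved by the Gaussian transition through a heat equation, and we use two such functions. These works do not address the dependence of the regret on the innovation law.

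Anomalous small-ball exponents for controlled martingales were found by Gurel-Gurevich, Peres, and Zeitouni [GPZ14] and by Armstrong and Zeitouni [AZ16]; see also [LPS16]. The idea of compounding a gain over scales comes from that literature. There, the controller can change the variance accumulated by a given time. Here the total variance is fixed by the prior, and the effect comes only from the shape of the innovation law.

For the scalar problem with unconstrained input, our contributions are the following.

- We prove that every innovation with zero mean and unit variance has a regret exponent $\beta\in[0,1/4]$, taken over the worst prior mean in the weighted sense. We give a variational formula for $\beta$, and we show that $\beta=1/4$ if and only if the innovation is Gaussian (Props. 4.2 and 4.3).
- We show that countably supported innovations can have exponents arbitrarily close to $1/4$. In contrast, every finitely supported innovation has regret of order $\log H$, however many Gaussian moments it matches (Props. 4.4 and 5.1).
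- We determine, up to one logarithmic factor, how many support points an innovation with bounded fourth moment needs to give the Gaussian order of regret. The answer is $H^{1/8}$ (Prop. 5.2).

Section 2 formulates the problem. Section 3 relates the regret to the reciprocal weight. Section 4 studies the regret exponent, and Section 5 treats finite supports. Section 6 computes the leading constant for the example of [WLH26] at zero prior mean, and Section 7 concludes.

## 2 Problem Formulation

In this section, we define the regret for a general innovation and introduce the functions used to estimate it.

### 2.1 Belief-State Model and Regret

An *innovation* is a real random variable $w$ with $Ew=0$ and $Ew^2=1$. Let $w_0,w_1,\dots$ be independent copies of $w$. The state $x_k=(m_k,P_k)\in\Re\times(0,\infty)$ evolves by
$$m_{k+1}=m_k+\frac{P_ku_k}{\sqrt{1+P_ku_k^2}}\,w_k,\qquad \frac1{P_{k+1}}=\frac1{P_k}+u_k^2.\tag{2}$$
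Gaussian $w$ gives the posterior recursion for (1). Countably supported $w$ gives the surrogate of [WLH26].

Given an initial state $x=(m,P)$, a policy $\pi$ selects each $u_k\in\Re$ as a Borel function of $w_0,\dots,w_{k-1}$. Its cost and the regret are
$$\rho_\pi(x)=E\sum_{k=0}^\infty\alpha^k\big[(u_k-m_k)^2+P_k\big],\qquad \rho(x)=\inf_\pi\rho_\pi(x).$$
Under every policy, $m_k$ and $v(x_k)=1+m_k^2+P_k$ are martingales [WLH26, Prop. 3.1]. In particular, Doob's inequality gives $E\sup_km_k^2\le4v(x)$.

For countable support, these policies give the same optimal cost as the feedback policies of [WLH26]. This follows by iterating Bellman's equation [WLH26, Prop. 4.1], since $\alpha^kEv(x_k)\to0$.

**Example 2.1.** The scalar case of [WLH26, Example 2.1] has noise variance $\sigma^2$ and stage cost
$$R(u-Km-b)^2+RK^2P+\gamma(m^2+P),\qquad R>0,\ K\ne0.$$
The last term contributes $\gamma H(m^2+P)$ under every policy, which is the complete-information cost. Put $\ell=(|K|\sigma)^{1/2}$. The variables $(Km+b)/\ell$, $K^2P/\ell^2$, $u/\ell$, and $\operatorname{sgn}(K)w$ satisfy (2), and the remaining optimal cost is $R\ell^2\rho$. Our results thus cover this whole family when the input is unconstrained.

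### 2.2 The Reciprocal Weight and the Density at Zero

Throughout, $H\ge4$ and $p=H^{-1/2}$. We write $Z$ for an independent standard Gaussian variable and $\varphi$ for its density. The letters $c,C$ denote positive constants, which are absolute unless stated otherwise. The notation $f\asymp g$ means that $f/g$ stays between two positive constants as $\alpha\to1$; these may depend on the initial state and the innovation.

For $x=(m,P)$, let $z=m/\sqrt P$ and
$$h(x)=\frac1{m^2+P},\qquad q(x)=Ph(x)^2,\qquad d(x)=P^{-1/2}\varphi(z).$$
Thus $h=1/(v-1)$, and $d$ is the Gaussian posterior density at $\theta=0$. Since $(1+z^2)\varphi(z)\le1$,
$$d(x)\le P^{1/2}h(x)\le P^{-1/2}.\tag{3}$$

One stage leads from $(z,1)$ to $(z+sw,r^2)$, where $r=\sqrt{1-s^2}$ and the controller may choose any $s\in(-1,1)$. Completing the square gives
$$\varphi(y)\,d(z+sy,r^2)=\varphi(z)\,\frac1r\,\varphi\Big(\frac{y+sz}{r}\Big).\tag{4}$$
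Integrating over $y$ shows that the Gaussian transition preserves $d$ in expectation.

## 3 Regret Bounds, Plans, and the Reciprocal Weight

This section bounds the regret in terms of $h$. It then introduces an auxiliary problem, without discounting or input costs, whose only objective is to keep $h$ small.

### 3.1 Bounds in Terms of the Reciprocal Weight

The next three lemmas hold for every innovation. They express that reducing the variance by a constant factor costs about $h(x)$, and that forcing it below $p$ is unnecessary. Their proofs are in Appendix A.

**Lemma 1 (Lower Bounds).**

(a) If $P\ge p/2$, then $\rho(x)\ge c\,h(x)$.

(b) For every fixed $x$, $\liminf_{\alpha\to1}\rho(x)/\log H\ge h(x)$.

(c) Let $P>p$ and let $\pi$ be any policy. Let $\tau$ be the smaller of $\lfloor H\rfloor$ and the first $k$ with $P_k\le p$. Then
$$Eh(x_\tau)+p^{-1}\Pr(P_\tau>p)+E\max_{k\le H}u_k^2\le C\big(\rho_\pi(x)+v(x)\big).$$

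**Lemma 2 (Certainty Equivalence).** If $P\le p$, the policy $u_k=m_k$ costs at most
$$C\Big[1+\frac{\log(2+m^2/p)}{m^2+p}\Big],$$
and hence at most $C[1+h(x)\log H]$.

For $t>1$, the *$t$-block* from $x$ consists of $n=\lceil(t-1)h(x)/P\rceil$ stages with a constant input $u$. This input satisfies $u^2=(t-1)/(nP)$ and has the sign of $m$, taken positive if $m=0$.

**Lemma 3 (Blocks).** The $t$-block ends at $(m+\sqrt P\,\xi,\,P/t)$, where $\xi=\sum_ic_iw_i$ has nonrandom coefficients satisfying
$$\sum_ic_i^2=1-1/t,\qquad |c_i|\le P(1+|z|).$$
With $a=m^2+P$, its expected undiscounted cost is at most
$$(t-1)\big(h(x)+q(x)\big)+2P+\min\Big\{a,\frac{a^2P}{t-1}\Big\}\le 2t\,h(x)+3v(x).$$

We also need a tail estimate. If $j\in\{2,4\}$ and $Ew^j<\infty$, then
$$\Pr(|\xi|>y)=o(y^{-j})\quad\text{as }y\to\infty,\tag{5}$$
uniformly over coefficients with $\sum c_i^2\le1$. To see this, split $w$ into a bounded centered part and a centered part with small $L^j$ norm. The first part gives sums with uniformly bounded moments of each order. The second gives sums with uniformly small $L^j$ norm. Hence the variables $\xi^j$ are uniformly integrable.

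### 3.2 Plans and Their Operators

A *plan* is a finite sequence of bounded Borel functions $\mu_i(w_0,\dots,w_{i-1})$. It is executed from any state by setting $u_i=\mu_i/\sqrt{P_i}$. By (2), it ends at
$$x'=(m+\sqrt P\,\xi,\;P\eta),$$
where the law of $(\xi,\eta)$ does not depend on $x$, and $\eta$ is bounded away from zero. Its expected cost is at most $C(1/P+m^2+P)$, with $C$ depending on the plan. For $t\ge1$, we call it a *$t$-plan* if $\eta\le1/t$.

Let $\mathcal F$ be the class of functions $F(x)=P^{-\lambda}f(z)$, where $f\ge0$ is bounded and upper semicontinuous. We call $\lambda\ge0$ the degree of $F$. The class contains $h$, $q$, and $d$. For $F\in\mathcal F$, define
$$(V_tF)(x)=\inf_{t\text{-plans}}EF(x'),\qquad (G_tF)(x)=EF\big(m+\sqrt{P-P/t}\,Z,\;P/t\big).$$

**Lemma 4 (Operator Properties).** Let $F\in\mathcal F$ and $t,t'\ge1$.

(a) $V_tF$ belongs to $\mathcal F$ and has the same degree as $F$.

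(b) $V_{tt'}F\le V_tV_{t'}F$ and $V_tF\le G_tF$.

(c) Suppose that $V_tF<\tilde F$ on $\{|z|\le z_0\}$, where $\tilde F\in\mathcal F$ is continuous and has the same degree. Then there are finitely many $t$-plans such that, at each of these states, one of them gives $EF(x')<\tilde F(x)$.

*Proof.* For a fixed plan,
$$EF(x')=P^{-\lambda}E\big[\eta^{-\lambda}f\big((z+\xi)/\sqrt\eta\big)\big].$$
The last expectation is bounded in $z$, and it is upper semicontinuous by Fatou's lemma. Taking the infimum gives (a). The sets of $z$ on which individual plans satisfy the strict inequality in (c) are open, so compactness gives (c).

By upper semicontinuity and the Lindelöf property of $\Re$, the infimum $V_{t'}F$ may be taken over one countable list of plans. After a given $t$-plan, execute the best of the first $n$ plans in this list, padded with zero inputs to a common length. This is a $tt'$-plan. Dominated convergence as $n\to\infty$ gives the first inequality in (b).

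For the second, use $n$ positive inputs that reduce the variance from $P$ to $P/t$ by equal amounts. Then $\xi=\sqrt{(1-1/t)/n}\sum_{i<n}w_i$. Let $n\to\infty$, and apply the central limit theorem and the portmanteau theorem. ∎

The growth of the reciprocal weight that the controller cannot avoid is
$$A(t)=\sup_x\frac{(V_th)(x)}{h(x)}.$$
Weight preservation and Jensen's inequality give $A(t)\ge1$. For $t\ge2$, we also have
$$\frac{(V_th)(x)}{h(x)}\le\frac{(G_th)(x)}{h(x)}\le4+C\sqrt t\,e^{-z^2/20}.\tag{6}$$
Indeed, $(G_th)(z,1)$ is the integral of $(y^2+1/t)^{-1}$ against the $N(z,1-1/t)$ density. Where $|y|>(1+|z|)/2$, the integrand is at most $4/(1+z^2)$. Elsewhere the density is at most $Ce^{-z^2/16}$, and $\int(y^2+1/t)^{-1}dy=\pi\sqrt t$.

The function $A$ is nondecreasing, and Lemma 4(b) gives $A(tt')\le A(t)A(t')$. Hence we may define
$$\beta(w)=\lim_{t\to\infty}\frac{\log A(t)}{2\log t}=\inf_{t>1}\frac{\log A(t)}{2\log t}\in[0,1/4].\tag{7}$$

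## 4 The Regret Exponent and the Gaussian Law

We first determine the order of the Gaussian regret. We then show that $\beta(w)$ is the regret exponent, and that only the Gaussian law attains the value $1/4$.

### 4.1 The Gaussian Benchmark

We state the two bounds in a form that also covers the approximations in Section 5.2. Let $\omega(y)=(1+|y|)^{-3/2}$.

**Lemma 5.** Suppose that $Ew^4\le M_4$ and $P>p$. Apply $2$-blocks until the variance is at most $p$, and then use $u_k=m_k$. This policy costs at most
$$CH^{1/4}\big[P^{-1/2}\omega(z)+M_4P^{1/2}\big]+Cv(x)\log(2+HP).$$

The proof compares each block with a Gaussian block by Lindeberg's replacement method. It is given in Appendix B.

**Lemma 6.** Suppose that, for all $z$ and all $s$ with $r^2=1-s^2\ge(1+H^{1/4})^{-1}$,
$$E\,d(z+sw,r^2)\ge\varphi(z)-H^{-2}.\tag{8}$$
Then, for $P>p$,
$$\rho(x)+v(x)\ge \frac{c\,H^{1/4}}{1+\sqrt P}\big(d(x)-H^{-3/4}\big).$$

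*Proof.* Fix a policy, let $\tau$ be as in Lemma 1(c), and let $\tau'$ be the first $k$ with $P_ku_k^2>H^{1/4}$. Before time $\tau\wedge\tau'$, condition (8) applies and $P_k>p$. By scaling, each such stage lowers $d$ in conditional expectation by at most $p^{-1/2}H^{-2}$. Therefore
$$E\,d(x_{\tau\wedge\tau'})\ge d(x)-H^{-3/4}.$$

We bound the left side using (3). If $\tau'<\tau$, then
$$d(x_{\tau'})\le\sqrt P/P_{\tau'}\le\sqrt P\,H^{-1/4}u_{\tau'}^2.$$
Otherwise, $d(x_\tau)\le H^{-1/4}h(x_\tau)$ when $P_\tau\le p$, and $d(x_\tau)\le H^{-1/4}p^{-1}$ when $P_\tau>p$. Lemma 1(c) completes the proof. ∎

By (4), the Gaussian innovation satisfies (8). The two lemmas thus give the following.

**Proposition 4.1 (Gaussian Regret).** If $w$ is Gaussian, then $\rho(x)\asymp H^{1/4}$ for every $x$.

### 4.2 Existence of the Exponent

**Proposition 4.2 (Regret Exponent).** For every innovation $w$ and every $P>0$,
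$$\lim_{\alpha\to1}\frac1{\log H}\,\log\,\sup_{m\in\Re}\frac{\rho(m,P)}{v(m,P)}=\beta(w).$$

*Proof.* In this proof, constants may depend on $w$, $P$, and $\varepsilon$, but not on $m$ or $\alpha$. We take $H$ so large that $p<P$.

*Upper bound.* Fix $\varepsilon>0$, and choose $t$ with $B:=2A(t)\le t^{2\beta+2\varepsilon}$. For a $t$-block,
$$\frac{h(x')}{h(x)}=\frac{1+z^2}{(z+\xi)^2+1/t}.\tag{9}$$
If $|\xi|\le|z|/4$, this ratio is at most $\frac{16}9(1+z^{-2})$. It is always at most $t(1+z^2)$. By (5) with $j=2$, there is therefore a $z_0$ such that $Eh(x')\le2h(x)\le Bh(x)$ for $|z|>z_0$. For $|z|\le z_0$, Lemma 4(c) supplies finitely many $t$-plans, one of which gives $Eh(x')\le Bh(x)$.

Let a *round* be the block if $|z|>z_0$, and the first suitable plan otherwise. A round costs at most $C(h+v)$ in expectation. For blocks this is Lemma 3, and for plans it follows from $1/P\le(1+z_0^2)h$.

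Run rounds until the variance is at most $p$. This takes at most $n=\lceil\log_t(P/p)\rceil$ rounds. After any number of rounds of this stopped process, the expected value of $v$ is $v(x)$, and that of $h$ is at most $B^nh(x)\le CH^{\beta+\varepsilon}$. Finishing with Lemma 2 gives
$$\rho(x)\le C\big(H^{\beta+\varepsilon}+v(x)\big)\log H.$$

*Lower bound.* Since $\rho(0,P)\ge P$, we may assume that $\beta>0$. Put $t=P/p$. We claim that
$$(V_th)(x)\le C\big(\rho(x)+v(x)\big).\tag{10}$$
Take a policy of finite cost and stop it at the time $\tau$ of Lemma 1(c). If $P_\tau>p$, add one stage that brings the variance to $p$. By that lemma, the final state satisfies $Eh(x')\le C(\rho_\pi(x)+v(x))$.

All inputs used satisfy $u_k^2\le1/p$, except possibly $u_{\tau-1}$. Capping $|u_{\tau-1}|$ at a level $L\ge p^{-1/2}$ thus gives a $t$-plan. Its final value of $h$ is bounded by the integrable variable $1/p+\max_{k\le H}u_k^2$. Letting $L\to\infty$ proves (10).

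Now choose $m$ with $(V_th)(x)\ge A(t)h(x)/2$. Since $A(t)\to\infty$, inequality (6) forces $z^2\le C\log t$ for large $H$. Hence (10) yields
$$\frac{\rho(x)}{v(x)}\ge\frac{c\,A(t)}{(\log t)^2}-1=H^{\beta+o(1)}.\qquad∎$$

### 4.3 A Characterization of the Gaussian Innovation

**Proposition 4.3 (Only the Gaussian Law Has Exponent $1/4$).** We have $\beta(w)=1/4$ if and only if $w$ is Gaussian. Consequently, for every non-Gaussian innovation there is an $\varepsilon>0$ such that $\rho(x)=O(H^{1/4-\varepsilon})$ for every $x$.

The main step is to show that any departure from the Gaussian law lets the controller make the expected density at zero arbitrarily small. Submultiplicativity of $A$ then turns this gain into a smaller exponent.

*Proof.* For Gaussian $w$, apply Props. 4.1 and 4.2. Suppose that $w$ is not Gaussian.

*Step 1: $V_1d=0$.* Write $D=V_1d=P^{-1/2}f(z)$. The zero input gives $f\le\varphi$. The one-stage plan $\mu_0=1$ gives
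$$f(z)\le\sqrt2\,E\varphi(\sqrt2z+w).$$
The right side is the density of $(Z-w)/\sqrt2$. It differs from $\varphi$, because $w$ is not Gaussian and the characteristic function of $Z$ has no zeros. Thus $f$ lies below two distinct continuous probability densities, and $\chi:=\int f<1$.

Every $t$-plan is a $1$-plan, so Lemma 4(b) gives
$$D\le V_1D\le V_tD\le G_tD.$$
With $s_t=\sqrt{1-1/t}$, dominated convergence shows that
$$(G_tD)(z,1)=\int f(y)\,\frac1{s_t}\,\varphi\Big(\frac{y/\sqrt t-z}{s_t}\Big)dy\longrightarrow\chi\,\varphi(z)\qquad(t\to\infty).$$
Hence $D\le\chi d$. It follows that $D\le V_1D\le\chi V_1d=\chi D$, and so $D=0$.

*Step 2: $A(t)=o(\sqrt t)$.* Fix $\varepsilon>0$. By (6), there is a $z_0$ such that $V_th/h\le4+\varepsilon\sqrt t$ for $|z|>z_0$ and $t\ge2$. By Step 1 and Lemma 4(c), there are finitely many plans such that, for each $|z|\le z_0$, one of them satisfies
$$E\,d(z+\xi,\eta)<\frac{\varepsilon}{1+z_0^2}.$$
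All of these plans have $\eta\ge\eta_0$ for some $\eta_0>0$.

Let $t\ge2/\eta_0$. Starting from $(z,1)$, follow the selected plan by $n$ equal reductions of the variance from $\eta$ to $1/t$, using positive inputs. This is a $t$-plan. Letting $n\to\infty$ gives
$$(V_th)(z,1)\le E\frac1{(z+\xi+\sqrt{\eta-1/t}\,Z)^2+1/t}=\sqrt t\int\frac{E\,d\big(z+\xi-y/\sqrt t,\;\eta-1/t\big)}{1+y^2}\,dy.$$
The function $d$ is bounded and uniformly continuous on $\Re\times[\eta_0/2,1]$. As $t\to\infty$, the last integral therefore converges to $\pi E\,d(z+\xi,\eta)$, uniformly in $z$. Thus $\limsup_tA(t)/\sqrt t\le\pi\varepsilon$, which proves Step 2.

In particular, $A(t)<\sqrt t$ for some $t>1$. The infimum formula in (7) gives $\beta(w)<1/4$. ∎

The gap in Prop. 4.3 is not uniform, even within the class considered in [WLH26].

**Proposition 4.4 (Intermediate Exponents).** For every $\varepsilon>0$, there is a countably supported innovation with $1/4-\varepsilon<\beta(w)<1/4$.

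The construction rounds a Gaussian variable to a grid of random fineness, so that every short interval in a bounded range retains substantial probability. The proof is given in Appendix C.

## 5 Finitely Supported Innovations

Numerical DP typically uses a finite quadrature rule for the innovation. We first keep the rule fixed, and then let it depend on the horizon.

### 5.1 Logarithmic Regret

The support of $w$ is the smallest closed set carrying its law. The next result applies to every finitely supported innovation, including the Gauss–Hermite rules with any number $N\ge2$ of nodes.

**Proposition 5.1 (Logarithmic Regret).** Suppose that $Ew^4<\infty$ and that the support $W$ of $w$ has Lebesgue measure zero. For every $t>1$, there is a constant $C_t$, depending on $t$ and $w$, such that for all $x$,
$$h(x)\le\liminf_{\alpha\to1}\frac{\rho(x)}{\log H}\le\limsup_{\alpha\to1}\frac{\rho(x)}{\log H}\le\frac{t-1}{\log t}\big(h(x)+C_t\,q(x)\big).$$
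In particular, $\rho(x)\asymp\log H$.

*Proof.* The lower bound is Lemma 1(b). For the upper bound, fix $t$ and $\gamma\in(1/t,1)$. Constants may depend on $t$, $\gamma$, and $w$. We construct rounds that divide the variance by at least $t$ and satisfy
$$Eq(x')\le\gamma q(x),\qquad Eh(x')\le h(x)+Cq(x).\tag{11}$$

For large $|z|$, use the $t$-block. The ratio $q(x')/q(x)$ is $1/t$ times the square of (9). Split its expectation according to whether $|\xi|\le\delta|z|$, with $\delta$ small. By (5) with $j=4$, the expectation is at most $\gamma$ once $|z|$ exceeds some $z_0\ge1$.

Next, $(1+y)^{-2}\le1-2y+Cy^2$ for $|y|\le1/2$, and the right side is nonnegative for all $y$ if $C\ge1$. Taking $y=\xi/z$ in (9) gives
$$\frac{Eh(x')}{h(x)}\le(1+z^{-2})(1+Cz^{-2})+t(1+z^2)\Pr(|\xi|>|z|/2)\le1+\frac C{1+z^2}.$$
Since $q=h/(1+z^2)$, this proves (11) for $|z|>z_0$.

For $|z|\le z_0$, we use the gaps in $W$. If $-z\notin W$, then $|z+sw|$ is bounded away from zero for $s$ near one, and so
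$$Eq(z+sw,1-s^2)\to0\qquad(s\uparrow1).$$
Hence $V_1q$ vanishes for Lebesgue-almost every $z$. Lemma 4(b) now gives $V_tq\le G_tV_1q=0$ everywhere. By Lemma 4(c), finitely many $t$-plans suffice for the first inequality in (11). They also satisfy the second, since $h(x')\le C/P\le Cq(x)$.

In both cases, with $a=m^2+P$, the expected cost of a round is at most
$$(t-1)h(x)+C\big(q(x)+P\big)+\min\{a,\;a^2P/(t-1)\}.\tag{12}$$
The rounds do not depend on $\alpha$. Let $x_{(j)}$ be the state after $j$ rounds. By (11),
$$Eq(x_{(j)})\le\gamma^jq(x),\qquad Eh(x_{(j)})\le h(x)+C_tq(x).$$
Evaluated at $x_{(j)}$, the last two terms of (12) tend to zero in expectation. For the minimum, this follows from dominated convergence and $E\sup_km_k^2<\infty$.

After $\lceil\log_t(HP)\rceil$ rounds, the variance is at most $1/H$. From then on, $u_k=m_k$ costs at most one. Summing (12) over the rounds proves the upper bound. ∎

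### 5.2 The Number of Support Points

To exploit a gap of width $1/N$, the controller needs an input of size about $N$, which costs about $N^2$. The next result shows that the comparison of $N^2$ with $H^{1/4}$ gives the correct threshold, up to a logarithmic factor.

**Proposition 5.2 (Required Support Size).** Consider families of innovations indexed by $\alpha$, with $N=N(\alpha)$ support points and with fourth moments bounded independently of $\alpha$.

(a) If $N=o(H^{1/8})$, then $\rho(x)=o(H^{1/4})$ for every $x$.

(b) There is such a family with $N\le6H^{1/8}\log H+1$ and $\rho(x)\asymp H^{1/4}$ for every $x$.

*Proof.* (a) Constants may depend on $x$ and on the fourth-moment bound. Fix a small $\varepsilon>0$, and set
$$\ell=\varepsilon/N,\qquad P'=\varepsilon^4\ell^2,\qquad b=\sqrt{P/2-P'}.$$
For large $H$, we have $P'>p$.

First reduce the variance to $P/2$ in $\lceil\ell^{-2}\rceil$ equal steps with positive inputs, at cost at most $C\ell^{-2}$. Let $\bar m$ be the resulting mean. By the Berry–Esseen theorem [Fel71, Ch. XVI], its distribution function is within $C\ell$ of that of $N(m,P/2)$. Hence $\bar m$ lies in any given interval of length $\ell$ with probability at most $C\ell$.

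Let $\mathcal E$ be the event that $|\bar m+by|\ge\ell$ for every support point $y$. Its complement has probability at most $CN\ell=C\varepsilon$. On the complement, use the policy of Lemma 5. This contributes at most $C(\varepsilon H^{1/4}+\log H)$.

On $\mathcal E$, apply one positive input that brings the variance to $P'$, at cost at most $C/P'$. Then use the policy of Lemma 5. The new mean $m'=\bar m+bw$ satisfies $|m'|\ge\ell$ on $\mathcal E$. By independence, $\bar m+bw$ obeys the same interval bound as $\bar m$. Therefore
$$E\Big[(P')^{-1/2}\omega\big(m'/\sqrt{P'}\big);\,\mathcal E\Big]\le C\ell\,(P')^{1/4}\sum_{i\ge1}(i\ell)^{-3/2}\le C\varepsilon.$$
Since also $\sqrt{P'}\le\varepsilon$, we obtain
$$\rho(x)\le C\big(\varepsilon H^{1/4}+\varepsilon^{-6}N^2+\log H\big).$$
Divide by $H^{1/4}$, let $\alpha\to1$, and then let $\varepsilon\to0$.

(b) Let $\delta=H^{-1/8}(\log H)^{-1/2}$. Place the mass $\delta\varphi(j\delta)$ at $j\delta$ for each integer $j$. For $r^2\ge H^{-1/4}/2$, the Poisson summation formula gives, uniformly in $y$,
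$$\sum_j\frac\delta r\,\varphi\Big(\frac{j\delta+y}r\Big)=1+2\sum_{k\ge1}e^{-2\pi^2k^2r^2/\delta^2}\cos\frac{2\pi ky}\delta=1+O(H^{-9}).$$
By (4), this measure integrates $y\mapsto d(z+sy,r^2)$ to $\varphi(z)+O(H^{-9})$. Poisson summation also shows that its mass and second moment are $1+O(H^{-9})$.

Delete the points with $|j\delta|>3\sqrt{\log H}$. This changes the mass and second moment by $O(H^{-4})$. Now normalize the mass and rescale the points, each by a factor $1+O(H^{-4})$. The result is a symmetric innovation with bounded fourth moment and the stated number of points.

The function $y\mapsto d(z+sy,r^2)$ is bounded by $CH^{1/8}$ and has Lipschitz constant at most $CH^{1/4}$. The modifications therefore change its integral by $O(H^{-3})$. Thus (8) holds for large $H$, and Lemmas 5 and 6 give the result. ∎

## 6 The Two-Point Example

The numerical example of [WLH26] uses $w=\pm1$ with equal probabilities and the stage cost $(u-m)^2+m^2+2P$. With unconstrained input, its optimal cost is $J^*(x)=H(m^2+P)+\rho(x)$. The computations reported there use $\alpha=0.5$, whereas the following result concerns $\alpha\to1$.

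**Proposition 6.1.** For this example and every $P>0$,
$$J^*(0,P)=\frac P{1-\alpha}+\frac{1+o(1)}P\,\log\frac1{1-\alpha}.$$
With the Gaussian innovation, the second term is instead of order $(1-\alpha)^{-1/4}$.

*Proof.* The lower bound is Lemma 1(b). For the upper bound, apply a fixed first input $u$. Its cost does not depend on $\alpha$, and it leads to $(\pm\sqrt{P-P'},P')$ with $P'=P/(1+Pu^2)$. At both states, $h=1/P$ and $q=P'/P^2$. Prop. 5.1 gives
$$\limsup_{\alpha\to1}\frac{\rho(0,P)}{\log H}\le\frac{t-1}{\log t}\Big(\frac1P+\frac{C_tP'}{P^2}\Big).$$
Let $u\to\infty$ and then $t\downarrow1$. The Gaussian statement is Prop. 4.1. ∎

In this surrogate, one large input makes the controller almost certain that $|\theta|$ is close to $\sqrt P$, whichever outcome occurs. It thereby removes the small parameter values that dominate the Gaussian regret. No experiment in model (1) can do this.

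## 7 Concluding Remarks

Matching two moments preserves the weight $1+m^2+P$, which is enough for the contraction theory of [WLH26]. The regret depends on the reciprocal of $m^2+P$, and its growth rate distinguishes the Gaussian law from every other innovation. In the scalar problem, each fixed non-Gaussian surrogate understates the true regret by a factor that grows at least as a power of $H$.

The restriction to a scalar parameter matters. In the vector version of Example 2.1, suppose that the input is unconstrained, $P$ is positive definite, and $\operatorname{rank}K\ge2$. A standard argument then gives regret of order $H^{1/2}$ for every innovation. For the upper bound, apply one input of size $H^{1/4}$ along each axis and then use certainty equivalence. For the lower bound, put $n=\lfloor H\rfloor$ and $S=\sum_{k<n}\|u_k-Km_n-b\|^2$, so that $ES\le C\rho_\pi$. A unit vector $y$ orthogonal to $\ker K$ and to $Km_n+b$ satisfies $y^\top P_n^{-1}y\le C(1+S)$. Hence $\operatorname{tr}(KP_nK^\top)\ge c/(1+S)$, and Jensen's inequality gives $\rho_\pi\ge cH/(1+\rho_\pi)$, with constants depending on the problem data.

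We have not closed the logarithmic gap in Prop. 5.2, or determined whether every value in $(0,1/4)$ is a regret exponent. Our results also compare only optimal costs. They do not bound the loss from applying a surrogate-optimal policy to the Gaussian model.

## Appendix A: Proofs for Section 3.1

### A.1 Proof of Lemma 1

Let $a=m^2+P$, and write $\rho_\pi$ for $\rho_\pi(x)$. For $k\le H$ we have $\alpha^k\ge1/4$, so $\sum_{k\le H}E(u_k-m_k)^2\le4\rho_\pi$. Also $Em_k^2\le a$. Minkowski's inequality gives
$$E[1/P_k]\le1/P+\big(\sqrt{ka}+2\sqrt{\rho_\pi}\big)^2,\qquad k\le H.$$
By Jensen's inequality,
$$\rho_\pi\ge\sum_{0\le k\le H}\frac{\alpha^k}{1/P+(\sqrt{ka}+2\sqrt{\rho_\pi})^2}.\tag{13}$$

(a) If $P\ge p/2$, then $1/P\le4Ha$. Thus (13) gives $\rho_\pi(6Ha+8\rho_\pi)\ge H/4$, and so $\rho_\pi\ge c\min\{1/a,\sqrt H\}$. Finally, $1/a\le2\sqrt H$.

(b) It suffices to consider policies with $\rho_\pi\le h(x)\log H$. Uniformly for $(\log H)^2\le k\le H/\log H$, the $k$th term of (13) is then $(1+o(1))/(ka)$. Summing over these $k$ proves the claim.

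(c) Since $u_k^2\le2(u_k-m_k)^2+2m_k^2$, we have $E\max_{k\le H}u_k^2\le8(\rho_\pi+v(x))$. For the other two terms, consider three events.

- If $P_\tau>p$, then $h(x_\tau)\le1/p$, and the realized discounted cost is at least $Hp/4=1/(4p)$.
- If $p/2\le P_\tau\le p$, part (a) shows that the conditional expected cost from time $\tau$ on is at least $c\,\alpha^\tau h(x_\tau)\ge c\,h(x_\tau)/4$.
- If $P_\tau<p/2$, then $u_{\tau-1}^2=1/P_\tau-1/P_{\tau-1}\ge1/(2P_\tau)\ge h(x_\tau)/2$.

Taking expectations completes the proof. ∎

### A.2 Proof of Lemma 2

On every path, the cost is at most $Hp=1/p$. This suffices if $m^2\le p$, so suppose that $m^2>p$.

By the maximal inequality for square-integrable martingales, the event $\sup_k|m_k-m|>|m|/2$ has probability at most $4p/m^2$. It contributes at most $4/m^2$. Off this event, $P_k\le f(k):=(1/p+km^2/4)^{-1}$. Since $f$ is decreasing,
$$\sum_k\alpha^kf(k)\le f(0)+2\int_0^Hf(y)\,dy=p+\frac8{m^2}\log\Big(1+\frac{m^2}{4p}\Big).$$
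This proves the first bound. The second follows from $\log(2+m^2/p)\le\log(2/p)+m^2$ and $P\le p$. ∎

### A.3 Proof of Lemma 3

The variances are nonrandom, and $1/P_n=1/P+nu^2=t/P$. By (2), $Pc_i^2=P_i-P_{i+1}$ and $|c_i|\le\sqrt P\,|u|$. The choice of $n$ gives $(1-1/n)a\le u^2\le a$. These facts prove the statements about the coefficients.

Both $|m|$ and $|u|$ are at most $\sqrt a$. They fall short of it by at most $P/\sqrt a$ and $\sqrt a/n$, respectively. Hence $(u-m)^2\le P^2/a+a/n^2$.

By the martingale properties, each stage has expected cost $(u-m)^2+P$. The total is therefore at most $nP(1+Ph)+a/n$. Now use $nP\le(t-1)h+P$, $Ph\le1$, and $n\ge\max\{1,(t-1)/(aP)\}$. ∎

## Appendix B: Proof of Lemma 5

Let $x_{(j)}$ be the state after $j$ blocks, so that $P_{(j)}=2^{-j}P$. Let $n$ be the index with $p/2<P_{(n)}\le p$. Since $\log(2+y^2)/(1+y^2)\le C\omega(y)$, Lemmas 2 and 3 bound the cost by
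$$C\sum_{j=0}^nP_{(j)}^{-1}E\omega(z_{(j)})+C(n+1)v(x).\tag{14}$$

Fix $j$, put $\varepsilon=P_{(j)}^{1/2}$, and define
$$\Psi(m,P)=\varepsilon^{-1}E\,\omega\big((m+\sqrt PZ)/\varepsilon\big).$$
The Gaussian transition preserves $\Psi$. At any state with $P\ge\varepsilon^2$, we have $\Psi=P^{-1/2}(\omega_\delta*\varphi)(z)$, where $\delta=\varepsilon/\sqrt P\le1$ and $\omega_\delta(y)=\omega(y/\delta)/\delta$. Here $\int\omega_\delta=4$ and $\omega_\delta(y)\le|y|^{-3/2}$. For $|z|\ge1$, split the convolution at $|y|=|z|/2$; for $|z|<1$, use the integral bound alone. This gives
$$\Psi\le CP^{-1/2}\omega(z),\qquad|\partial_m^3\Psi|\le CP^{-2}\omega(z).\tag{15}$$
When $P=\varepsilon^2$, restricting to $|Z|\le1$ also gives $\Psi\ge cP^{-1/2}\omega(z)$.

Consider a $2$-block from any state with $P/2\ge\varepsilon^2$, and put $f(y)=\Psi(\sqrt Py,P/2)$. By (15),
$$|f'''(z+y)|\le CP^{-1/2}\frac{1+|y|}{1+|z|}.$$
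In $Ef(z+\sum_ic_iw_i)$, replace the $w_i$ one at a time by independent standard Gaussian variables. At the $i$th replacement, expand $f$ about $z$ plus the sum of the other terms. That sum is independent of $w_i$ and has second moment at most one. The terms up to second order cancel in expectation, and the remainders total at most
$$\frac{CM_4P^{-1/2}|c_i|^3}{1+|z|}.$$
Lemma 3 gives $\sum_i|c_i|^3\le P(1+|z|)$. Thus the block increases $\Psi$ in expectation by at most $CM_4P^{1/2}$.

These errors form a geometric series over successive blocks. Returning to the initial state, we obtain
$$P_{(j)}^{-1/2}E\omega(z_{(j)})\le CE\Psi(x_{(j)})\le C\big[P^{-1/2}\omega(z)+M_4P^{1/2}\big].$$
Substitute this into (14), and use $\sum_{j\le n}P_{(j)}^{-1/2}\le CH^{1/4}$ and $n+1\le C\log(2+HP)$. ∎

## Appendix C: Proof of Proposition 4.4

We may assume that $\varepsilon<1/2$. Constants may depend on $\varepsilon$. Let $L$ be a nonnegative integer variable, independent of $Z$, with $\Pr(L\ge i)=2^{-\varepsilon i}$. For $\delta\in(0,1]$, let $Y$ be $Z$ rounded to the nearest multiple of $\delta2^{-L}$. Set $w=\lambda Y$, where $\lambda=(EY^2)^{-1/2}\in[2/3,2]$. Then $w$ is a symmetric innovation taking countably many values, and $\|w-Z\|_{L^2}\to0$ as $\delta\to0$.

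Define
$$f(z)=(1-\varepsilon z^2/2)\varphi(z),\qquad F(x)=P^{-1/2-\varepsilon}\max\{f(z),0\}.$$
We show that, for small $\delta$, no input decreases $F$ in expectation. By scaling, it suffices to prove
$$EF(z+sw,r^2)\ge f(z)\qquad\text{for }z^2\le2/\varepsilon,\ |s|<1.\tag{16}$$

*Large steps.* Let $|s|\ge1/2$. The event
$$\{|\lambda Z+z/s|\le r/2,\ \ 2^{-L}\le r/2\}$$
has probability at least $cr^{1+\varepsilon}$, with $c$ independent of $\delta$. On this event $|z+sw|\le r$, so $F(z+sw,r^2)\ge r^{-1-2\varepsilon}f(1)$. The left side of (16) is therefore at least $cr^{-\varepsilon}$. This proves (16) for $|s|\ge s_0$, where $s_0<1$ depends only on $\varepsilon$.

*Remaining steps.* Let $|s|\le s_0$ and $g(y)=f(y/r)/r$, so that $F(y,r^2)\ge r^{-2\varepsilon}g(y)$. Put $\zeta=1-\varepsilon z^2/2\in[0,1]$. By (4),
$$Eg(z+sZ)=\varphi(z)\big[r^2\zeta+s^2(1-\varepsilon/2)\big].$$
The bracket is at least $(1-\varepsilon/2)\zeta$, and $r^{-2\varepsilon}\ge1+\varepsilon s^2$. Hence
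$$r^{-2\varepsilon}Eg(z+sZ)-f(z)\ge s^2\varphi(z)\big[(1-\varepsilon/2)(1+\varepsilon\zeta)-\zeta\big]\ge\frac\varepsilon4\,s^2\varphi(z)\ge cs^2.$$
Since $w$ and $Z$ are centered, we may subtract the linear Taylor polynomial of $g$ at $z$ to obtain
$$|Eg(z+sw)-Eg(z+sZ)|\le2s^2\|g''\|_\infty\|w-Z\|_{L^2}.$$
Both $\|g''\|_\infty$ and $r^{-2\varepsilon}$ are bounded for $|s|\le s_0$. Thus (16) holds when $\delta$ is small enough.

Finally, (3) gives $h\ge P^{-1/2+\varepsilon}F$. Every $t$-plan from $(0,1)$ therefore satisfies
$$Eh(x')\ge t^{1/2-\varepsilon}EF(x')\ge t^{1/2-\varepsilon}\varphi(0).$$
By (7), $\beta(w)\ge1/4-\varepsilon/2$. Prop. 4.3 gives $\beta(w)<1/4$. ∎
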